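# When Can Reset-free Reinforcement Learning Stop Resetting?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reset-free reinforcement learning (RL) aims at agents that eventually need no intervention. However, the guarantees known for linear Markov decision processes (MDPs) let the number of resets grow as $\sqrt K$ over $K$ episodes. We determine what is achievable when this number may not grow with $K$ at all. Let $\varepsilon$ be the regret per episode. With i.i.d. initial states, $\Theta(\log(1/\varepsilon))$ resets are necessary and sufficient for an infinite lifetime. With arbitrary initial states and a known, large $K$, the answer is $\tilde\Theta(1/\varepsilon)$. With arbitrary initial states and an infinite lifetime, every learner with a nontrivial regret guarantee can be forced to reset infinitely often. Our upper bounds are polynomial in the dimension, horizon and number of actions. They need no gap, no known safe action and no bound on a Lagrange multiplier.

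## 1 Introduction

Each reset of a physical agent takes human effort. An operator would therefore like to fix a budget of resets in advance, however long the agent will run, and to know what performance this budget buys.

Nguyen and Cheng (2023) gave the first provable framework for reset-free RL. In linear MDPs of dimension $d$ and horizon $H$, their algorithm has $\tilde O((B+1)\sqrt{d^3H^4K})$ regret and resets, where $B$ bounds an optimal Lagrange multiplier. A central feature of their theory is that it allows arbitrary initial states. Their rates match those known for a fixed initial state, which suggests that this generality is free.

We ask how far their reset bound can be improved. It can be made independent of $K$, and at that point arbitrary initial states become exponentially more expensive than i.i.d. ones. The table gives the expected number of resets for per-episode regret $\varepsilon$ with $A$ actions.

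| Initial states | Episodes | Necessary | Sufficient |
|---|---|---|---|
| i.i.d. | infinitely many | $\Omega(d\log(H/\varepsilon))$ | $\mathrm{poly}(A,d,H)\log(H/\varepsilon)$ |
| arbitrary | known, large $K$ | $\Omega(\min\{A,d\}\,dH/\varepsilon)$ | $\tilde O(Ad^2H^4/\varepsilon)$ |
| arbitrary | infinitely many | $\infty$ | – |

No entry hides a dependence on $K$. The difficulty is that reset probabilities can lie on arbitrarily many scales. A badly ordered sequence of initial states makes the agent pay for each scale. With i.i.d. initial states, the agent can wait for the situations it wants to test and learn about many scales at once.

## 2 Related Work

Algorithms for linear constrained MDPs typically have $\sqrt K$ violation (Ghosh et al., 2022). The most recent bound that needs no strict feasibility is $\tilde O(d^{5/2}H^2\sqrt K)$, for a fixed initial state (Zhou, 2026). Zero or bounded violation is possible given a known safe action or a strictly feasible policy (Amani et al., 2021; Liu et al., 2021; Kitamura et al., 2025). Reset-free RL provides neither. Castellano et al. (2021) and Xiong et al. (2023) obtain bounded exposure to unsafe events in tabular MDPs, with bounds that grow with the number of states. Constant regret bounds for linear MDPs depend on a minimum gap (Zhang et al., 2024).

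The closest relative of our $1/\varepsilon$ rate is the trade-off between the two kinds of mistakes in apple tasting (Helmbold et al., 2000). Our i.i.d. setting resembles auditing, where only negative labels cost anything (Sabato et al., 2013). Both settings reveal labels directly. In ours, safety can never be confirmed, and a reset does not reveal which earlier action caused it.

Our algorithms borrow branching weighted hypotheses (Auer and Long, 1999), shielding (Alshiekh et al., 2018), optimism at unknown pairs (Brafman and Tennenholtz, 2002), and search with lies (Rivest et al., 1980). Using radial isotropy to label a fixed fraction of points without a margin is due to Hopkins et al. (2020).

We make three contributions.

1. We prove the three lower bounds in the table, using one family of linear MDPs.
2. We match the logarithmic rate for i.i.d. initial states.
3. We match the $1/\varepsilon$ rate for arbitrary initial states, up to logarithmic factors.

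## 3 Preliminary

**Problem Setup and Notation.** The state space has $H\ge2$ layers, there are $A\ge2$ actions, and rewards lie in $[0,1]$. Entering an unknown set of reset states causes an observed reset and ends the episode. A *pair* is a non-reset state together with an action.

**Assumption 3.1.** There is a known feature map $\phi$ with $\|\phi\|\le1$ such that every pair satisfies $P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$ and $r_h(s,a)=\langle\phi(s,a),\omega_{r,h}\rangle$. Moreover, $\|\omega_{r,h}\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.

We define safety by backward induction. All pairs in layer $H$ are *safe*. A state is *viable* if it belongs to a safe pair. An earlier pair is safe if its next state is almost surely viable. By linearity, a pair in layer $h$ is safe exactly when its feature lies in a subspace $F_h^*$. For $h<H$ this is the orthogonal complement of $\mu_h(\text{non-viable states})$, and $F_H^*=\mathbb R^d$.

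**Assumption 3.2.** Every initial state $s_1^k$ is viable.

This is the feasibility assumption of Nguyen and Cheng. *Arbitrary* initial states may depend on the past. *I.i.d.* initial states are drawn from an unknown distribution, independently of the past.

**Objective.** Let $\pi^*$ be a deterministic optimal policy of the MDP restricted to safe pairs, and let $V^*$ be its value. This is the comparator of Nguyen and Cheng. Define
$$\mathrm{Regret}(K)=\mathbb E\sum_{k\le K}\big(V^*(s_1^k)-\text{return of episode }k\big),$$
and let $\mathrm{Resets}(K)$ be the expected number of resets in $K\le\infty$ episodes. Learners may be randomized and history dependent.

We use the following two known results.

**Lemma 3.3** (Jin et al., 2020, Theorem 3.1). In a linear MDP with arbitrary initial states, LSVI-UCB has regret $O(\sqrt{d^3H^4T}\log(2dHT/p))$ over $T$ episodes with probability $1-p$.

The lemma also applies with known state-dependent action sets, since a forbidden action can be replaced by a copy of a permitted one. An absorbing state costs one extra coordinate.

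**Lemma 3.4** (Hopkins et al., 2020; Diakonikolas et al., 2021; after Forster, 2002). Let $X$ be a finite nonempty multiset of nonzero vectors in $\mathbb R^d$, and let $\xi>0$. There are a subspace $W$ of dimension $k\ge1$, containing at least a $k/d$ fraction of $X$, and a linear isomorphism $G:W\to\mathbb R^k$ such that $u(x)=Gx/\|Gx\|$ satisfies
$$\Big\|\frac{k}{|X\cap W|}\sum_{x\in X\cap W}u(x)u(x)^\top-I\Big\|\le\xi .$$

## 4 Lower Bounds for Reset-Free RL

Throughout this section $d\ge14$, and $c>0$ is a universal constant.

**Theorem 4.1.** Let $\varepsilon\le1/32$, and let $K$ be sufficiently large in terms of $A,d,H,\varepsilon$. There is a fixed sequence of $K$ initial states with the following property. Any learner with $\mathrm{Regret}(K)\le\varepsilon K$ on every linear MDP has, on some linear MDP,
$$\mathrm{Resets}(K)\ge c\min\{A,d\}\,dH/\varepsilon .$$
This holds even if the learner knows the sequence in advance.

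**Theorem 4.2.** Let $\varepsilon<H-1$. Suppose a learner has $\limsup_K\mathrm{Regret}(K)/K\le\varepsilon$ for every linear MDP and every fixed infinite sequence of initial states. Then on some such instance it resets infinitely often with positive probability.

**Theorem 4.3.** Let $\varepsilon\le1/32$. Suppose a learner has $\limsup_K\mathrm{Regret}(K)/K\le\varepsilon$ on every linear MDP with i.i.d. initial states. Then on one of them $\mathrm{Resets}(\infty)\ge c\,d\log(H/\varepsilon)$.

### 4.1 The Construction

Let $1\le m\le d/14$, and let $\theta\in[0,1]^m$ be unknown. A *door* is a label $(i,v)\in[m]\times[0,1]$. An initial state offers at most $A-1$ doors, and its other actions lead to an absorbing idle state with reward 0. Opening door $(i,v)$ causes a reset with probability
$$p_\theta(i,v)=(v-\theta_i)^2/8 .$$
Otherwise it leads to an absorbing good state, which pays 1 in each of layers $2,\dots,H$. Thus $V^*=H-1$ if a safe door is offered, and $V^*=0$ if not.

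To see that this MDP is linear, give each $i$ a block of three coordinates. Door $(i,v)$ has feature $\frac12(1,v,v^2)$ in block $i$. In that block set
$$\mu_1(\text{reset})=\tfrac14(\theta_i^2,-2\theta_i,1),\qquad \mu_1(\text{good})=(2,0,0)-\mu_1(\text{reset}).$$
Three more coordinates encode the idle, good and reset states. Then $\|\int f\,d\mu_h\|^2\le11m+3\le d$ for $|f|\le 1$.

The next lemma says that information about $\theta$ must be paid for in resets.

**Lemma 4.4.** Fix a learner and $t\le\infty$. Let the initial states be fixed or i.i.d., with the same law under $\theta$ and $\theta'$. Let $O_e$ count the openings of door $e$ in the first $t$ episodes. The laws of these episodes satisfy
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\sum_e\mathbb E_\theta[O_e]\,(p_\theta(e)-p_{\theta'}(e))_++\sum_e\mathbb E_{\theta'}[O_e]\,(p_{\theta'}(e)-p_\theta(e))_+ .$$

*Proof.* Give the two runs the same initial states and learner randomness. In episode $k$, let an opened door cause a reset when a shared uniform variable falls below its reset probability. While the runs agree they open the same door $e$, and they separate with probability $|p_\theta(e)-p_{\theta'}(e)|$. Charge this amount to the run with the larger reset probability. ∎

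### 4.2 Proofs

**Proof of Theorem 4.1.** Let $b=\min\{A-1,\lfloor d/14\rfloor\}$, and let $m$ be the largest multiple of $b$ that is at most $d/14$. Set
$$n=\Big\lfloor\frac{(H-1)b}{32\varepsilon}\Big\rfloor\ge b,\qquad v_j=2^{-j},\qquad \tau=\Big\lfloor\frac{Kb}{mn}\Big\rfloor .$$
We take $K$ large enough that $\tau\ge4n4^n$.

Split $[m]$ into groups of size $b$. For each group, and for $j=1,\dots,n$ in order, offer the doors $\{(i,v_j):i\in\text{group}\}$ for a period of $\tau$ episodes. Leftover episodes offer no door.

Draw the $\theta_i$ independently, equal to $0$ with probability $1/2$ and to each $v_j$ with probability $1/(2n)$. A period has a safe door with probability $1-(1-\frac1{2n})^b\ge\frac{3b}{8n}$. So $\pi^*$ opens at least $3\tau m/8$ doors in expectation.

Suppose $\mathrm{Resets}(K)\le N:=mn/32$ for all $\theta$. Let $O_{ij}$ count the openings of $(i,v_j)$. Write $\mathbb E_{i0}$ and $\mathbb E_{ij}$ for expectation given $\theta_i=0$ and $\theta_i=v_j$, respectively. The numbers $R_{ij}=\mathbb E_{i0}[O_{ij}]\,v_j^2/8$ satisfy $\sum_{i,j}R_{ij}\le2N$.

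For $l\le j$ we have $0\le v_l^2-(v_l-v_j)^2\le2^{l-j+1}v_l^2$. Apply Lemma 4.4 up to the end of the period that offers $(i,v_j)$. Since $O_{ij}\le\tau$,
$$\mathbb E_{ij}[O_{ij}]\le\mathbb E_{i0}[O_{ij}]+\tau\sum_{l\le j}2^{l-j+1}R_{il}. \tag{1}$$

Every nonzero reset probability is at least $p=4^{-n}/8$. Multiplying (1) by $1/(2n)$ and summing shows that safe doors are opened at most $N/(np)+4\tau N/n$ times in expectation. Unsafe doors are opened at most $N/p$ times in expectation. As $\tau\ge n/(2p)$, the total is at most $8\tau N/n=\tau m/4$. The regret averaged over $\theta$ is therefore at least
$$\frac{(H-1)\tau m}{8}\ge\frac{(H-1)bK}{16n}\ge2\varepsilon K,$$
a contradiction. ∎

**Proof of Theorem 4.2.** Take $m=1$ and $\eta=1-\varepsilon/(H-1)$. We build the sequence in stages, for the true parameter $\theta=0$.

Given a finite prefix, choose $v>0$ so small that the coupled runs under $\theta=0$ and $\theta=v$ separate during the prefix with probability at most $\eta/2$. Suppose door $(1,v)$ is offered forever afterwards. Under $\theta=v$, the regret guarantee forces the learner to open it infinitely often with probability at least $\eta$. When it does, the runs almost surely separate. A separation after the prefix is a reset under $\theta=0$.

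Hence, under $\theta=0$, a reset follows the prefix with probability at least $\eta/2$. Append finitely many offers of this door, enough that they contain a reset with probability at least $\eta/3$, and repeat. By the reverse Fatou lemma, infinitely many stages contain a reset with probability at least $\eta/3$. ∎

**Proof of Theorem 4.3.** Let $m=\lfloor d/14\rfloor$ and $\ell=\lfloor\log_2\frac{H-1}{2\varepsilon}\rfloor$. Let $\mathcal C$ be the set of numbers $\sum_{j\le\ell}2\sigma_j3^{-j}$ with digits $\sigma_j\in\{0,1\}$. Each episode offers one uniformly random door from $[m]\times\mathcal C$. Suppose $\mathrm{Resets}(\infty)\le N<\infty$ for all $\theta\in\mathcal C^m$.

Each unsafe door is then almost surely opened finitely often. Let $\Omega_{i,v}$ be the event that $(i,v)$ is opened infinitely often. The comparator earns $(H-1)2^{-\ell}\ge2\varepsilon$ per episode, in equal shares from the $m$ safe doors. So the regret guarantee gives $\sum_i\mathbb P_\theta(\Omega_{i,\theta_i})\ge m/2$.

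Let $\theta^{ij}$ be $\theta$ with digit $j$ of $\theta_i$ flipped. Since $\mathbb P_{\theta^{ij}}(\Omega_{i,\theta_i})=0$,
$$\sum_{i,j}\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^{ij}})\ge m\ell/2. \tag{2}$$

Suppose $v\in\mathcal C$ first differs from $\theta_i$ at digit $l$, so that $3^{-l}\le|v-\theta_i|\le3^{1-l}$. Flipping a digit $j<l$ does not move $\theta_i$ closer to $v$. Flipping a digit $j\ge l$ moves it by $2\cdot3^{-j}$, which lowers $p_\theta(i,v)$ by at most a fraction $4\cdot3^{l-j}$. Consequently $\sum_j(p_\theta-p_{\theta^{ij}})_+\le6p_\theta$ at every door $(i,v)$.

Now average Lemma 4.4 over a uniform $\theta$. Its two terms contribute equally, so the left side of (2) has mean at most $12N$. Thus $N\ge m\ell/24$. ∎

## 5 Matching Algorithms for Linear MDPs

Let $\varepsilon\le1$, and let Assumptions 3.1 and 3.2 hold.

**Theorem 5.1.** For i.i.d. initial states, there is a learner with
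$$\limsup_K\frac{\mathrm{Regret}(K)}K\le\varepsilon,\qquad \mathrm{Resets}(\infty)\le\mathrm{poly}(A,d,H)\log(H/\varepsilon).$$

**Theorem 5.2.** For arbitrary initial states and any known $K\ge\mathrm{poly}(A,d,H,1/\varepsilon)$, there is a learner with
$$\mathrm{Regret}(K)\le\varepsilon K,\qquad \mathrm{Resets}(K)=O\Big(\frac{Ad^2H^4}{\varepsilon}\log^2\frac{AdH}\varepsilon\Big).$$

The MDPs in Theorem 4.1 form a finite family that does not depend on $K$. So, for fixed $A,d,H$ and large $K$, the same MDPs and initial states need order $1/\varepsilon$ resets when the states are sorted, and only order $\log(1/\varepsilon)$ when they are sampled.

We describe the algorithms here and prove the theorems in the appendix.

### 5.1 A Voting Shield

Both algorithms use a shield with integer parameters $n$ and $J$. It keeps a finite population of weighted *candidates*. A candidate $g=(F_1,\dots,F_H)$ is a tuple of subspaces of $\mathbb R^d$. Initially there is one candidate, with zero subspaces and weight 1.

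A candidate *backs* a pair in layer $h$ if the pair's feature lies in $F_h$. It *covers* a state if it backs some action there. We write $g+(s,a)$ for $g$ with $\phi(s,a)$ added to the subspace of that layer.

A *phase* is the time between two updates. At its start, each layer's electorate $\mathcal G_h$ is the whole population, and all marks are cleared. A pair in layer $h$ is *allowed* if its backers in $\mathcal G_h$ have total weight at least 1. Let $D_h$ be the set of *dead ends*, meaning states in layer $h$ with no allowed action. Reset states are dead ends.

The shield processes each transition $(s,a,s')$ from layer $h$ as follows.

- Every unrefuted candidate that backs $(s,a)$ but does not cover $s'$ is marked *refuted*, with witness $s'$. This does not affect its vote.
- If $(s,a)$ is allowed and $s'\in D_{h+1}$, the transition is a *stumble*. All backers of $(s,a)$ are removed from $\mathcal G_h$ and marked *suspended*.

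The operation **Update**$(\mathcal P)$ takes a list $\mathcal P$ of at most $J$ states and ends the phase.

1. Replace each refuted candidate $g$, of weight $q$ and witness $s'$, by the $A$ children $g+(s',a)$, each of weight $q/(2A)$. If $s'$ is a reset state, delete $g$ instead.
2. Double the weight of each remaining old candidate that is suspended, or that backs a non-allowed action at a state of $\mathcal P$.
3. Give each candidate $g$ of weight $q$ a child $g+(s,a)$ of weight $q/(nAJ)$ for every pair with $s\in\mathcal P$. Reduce the weight of $g$ to $(1-1/n)q$.

An episode that starts in $D_1$ is immediately followed by the *forced* update with $\mathcal P=\{s_1\}$. Call a state *missed* if it has a safe action that is not allowed. Call an update *useful* if its list contains a missed state. Forced updates are useful by Assumption 3.2.

**Lemma 5.3.** Let $L=\lceil dH\log_2(2nAJ)\rceil+5$. Suppose that $n>L$ and that at most $n$ unforced updates are made. However the actions are chosen:

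1. almost surely, at most $L$ updates are useful;
2. the expected total number of stumbles is $O(nAH(dH+J))$.

Between updates, the allowed sets only shrink, and they change only at stumbles.

### 5.2 I.I.D. Initial States

The shield limits resets but may forbid rewarding actions. We therefore also trust every action until experiments have discredited it many times. For large enough universal constants $C_1$ and then $C_2$, set
$$J=\lceil C_1d^2\log(dH)\rceil,\qquad Q=\lceil C_2(dH\log(AdH)+\log(H/\varepsilon))\rceil,$$
$$n=131d^3HQ,\qquad \zeta=\frac{\varepsilon}{4dH^2A^H2^Q}.$$

Each layer has a subspace $S_h$, initially $\mathbb R^d$, and a credit function $\kappa_h:\mathbb R^d\to[0,1]$, initially 1. A pair is *trusted* if its feature has credit at least $2^{-Q}$. An *alarm at layer $h$* is a transition from a trusted pair into $D_{h+1}$.

A *scout to layer $h$* is an episode that draws $a_1,\dots,a_h$ uniformly. It plays $a_1,\dots,a_{h-1}$ in turn, and gives up rather than play an untrusted pair. If it reaches a non-reset $s_h$ in this way, it outputs $x=\phi(s_h,a_h)$ with probability $\kappa_h(x)$. Whenever no action is prescribed, it plays an allowed action if one exists.

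Let $\rho_h$ be the sub-probability law of the output. It does not depend on the shield, and it decreases as a measure when credits decrease.

**Normal mode.** Run LSVI-UCB, with doubling run lengths, on the pairs that are allowed or trusted. Use a fixed action at states with no such pair. Restart whenever these sets change. After an episode with an alarm at some layer $h$, launch Repair$(h)$.

**Repair$(h)$.**

1. *Survey.* Send $M$ scouts to layer $h$, with $M$ as in Appendix A.2. Let $Z_0=\{0\}$. While more than $\zeta M$ outputs lie outside $Z_{j-1}$, apply Lemma 3.4 to them with $\xi=1/(32d)$. This gives $W_j,G_j,k_j,u_j$. Define the *piece* $C_j=W_j\setminus Z_{j-1}$, and set $Z_j=Z_{j-1}+W_j$. There are at most $d$ pieces, and the last subspace $Z$ lies in $S_h$.
2. *Trim.* If $Z\ne S_h$, set $S_h=Z$ and set $\kappa_h=0$ outside $Z$. The repair is then complete.
3. *Experiment.* Otherwise, send more scouts, assigning them to the pieces cyclically. If a scout for piece $j$ outputs $x\in C_j$, it plays $a_h$ with probability $1/\|G_jx\|$. If it then enters $D_{h+1}$, record an *event* for piece $j$. Stop when some piece $j$ has $J$ events, with features $x_1,\dots,x_J$.
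4. *Flag.* Let $\hat z=\frac{k_j}J\sum_tu_j(x_t)$. Halve $\kappa_h$ on $\{x\in C_j:\langle\hat z,u_j(x)\rangle\ge1/2\}$. Call Update on the next states of these $J$ events. The repair is complete.

Step 3 is well defined. Indeed, $\langle x,\mu_h(\text{all states})\rangle=1$ gives $\|x\|\ge d^{-1/2}$, so we can scale $G_j$ to make $\|G_jx\|\ge1$.

A completed repair returns to normal mode. Two interruptions are checked first, in this order, after every episode.

- A forced update abandons any repair, cancels that episode's alarms, and returns to normal mode.
- During Repair$(h)$, an alarm at a layer $h'<h$ abandons it and launches Repair$(h')$.

If $n$ repairs are ever completed, all credits are set to zero permanently.

The randomization in step 3 puts the features of a piece on a common scale. As a result, $J$ events discredit a fixed fraction of the piece, however small its reset probabilities are. A safe feature is flagged only if the shield learns something, which happens at most $L$ times, or through a sampling error.

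### 5.3 Arbitrary Initial States

Set $n=\lceil CdH^2\varepsilon^{-1}\log(AdH/\varepsilon)\rceil$ for a large constant $C$. Divide the episodes into $n$ blocks, each with the same number of *rounds* of $T$ episodes. Appendix A.3 specifies $T$ and $J$. The learner plays an allowed action whenever one exists, including in the fewer than $nT$ leftover episodes.

A round starts with an empty list and matrices $\Lambda_h=\lambda I$, where $\lambda=1/(dn^2H^4)$. A pair in layer $h<H$ is *new* if $\phi^\top\Lambda_h^{-1}\phi>1$.

The learner runs LSVI-UCB on an optimistic MDP that has only the allowed actions. In this MDP, playing a new pair or visiting a dead end pays 1 at that step and at every later step.

- When a new pair is played, add $\phi\phi^\top$ to $\Lambda_h$ and put the next state on the list. Finish the episode and restart LSVI-UCB.
- When a dead end is visited, the round is *interrupted*. Its remainder uses arbitrary allowed actions.

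After the round, add the initial state of one of its episodes, chosen uniformly, to its list. After each block, call Update on the list of a uniformly chosen round of that block.

## 6 Conclusion

The number of resets in linear MDPs can be made independent of the number of episodes. At that limit, the optimal dependence on accuracy is logarithmic for i.i.d. initial states and, up to logarithms, linear for arbitrary ones. For arbitrary initial states over an infinite lifetime, no finite budget suffices.

Several questions remain. Our polynomial factors in $A,d,H$ do not match, and the shield is not computationally efficient. Theorem 5.1 gives no convergence rate. Theorem 4.1 uses values of $K$, and of the multiplier bound $B$, that are exponential in $1/\varepsilon$. Finally, Theorems 4.1 and 4.2 use externally chosen initial states, as arise with changing tasks. They do not settle the special case where an episode without a reset must pass its last state to the next.

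## A Appendix

### A.1 Proof of Lemma 5.3

**Useful updates.** Call a candidate *sound* if $F_h\subseteq F_h^*$ for all $h$. We follow one sound candidate through the updates, starting from the initial one.

- If it is refuted, the pair it backed was safe. Its witness is thus almost surely viable and has a safe action that it does not back. We move to that child.
- If it is neither refuted nor doubled and the update is useful, it does not back the safe, non-allowed action on the list. We move to the corresponding child from step 3.
- Otherwise we stay.

Every useful update therefore produces a move or a doubling. A move increases $\sum_h\dim F_h$, so there are at most $dH$ moves. Each divides the weight by at most $nAJ$. The factors $1-1/n$ in the first $2n$ updates divide it by at most 16.

Only candidates of weight below 1 are doubled. This is clear for an unsuspended backer of a non-allowed action. For a suspended, unrefuted candidate, let $h$ be the deepest layer from which it was removed. It covers the dead end reached in that stumble and still belongs to $\mathcal G_{h+1}$, so its weight is again below 1.

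The followed weight thus stays below 2. It is doubled at most $5+dH\log_2(nAJ)$ times in the first $2n$ updates, so at most $L$ of these updates are useful. Since $L<n$ and forced updates are useful, there are fewer than $2n$ updates in total. This proves the first claim.

**Stumbles.** Stop after any finite number of episodes, and close the last phase with a fictitious update. Fix a phase and condition on its start. Let $R$ be the weight refuted during it, and let $U$ be the weight suspended but not refuted. We show that
$$\mathbb EU\le5AdH+\tfrac14\mathbb ER. \tag{3}$$

Let $\Gamma_g$ be the set of states covered by $g$. Call $g$ *protected at layer $h$* if some pair in that layer satisfies
$$P_h(D_{h+1}\cap\Gamma_g\mid s,a)>\tfrac14P_h(\Gamma_g^c\mid s,a).$$
Since $D_{h+1}$ only grows, protection lasts until the phase ends.

At the end of the phase, consider the next-state laws of layer-$h$ pairs conditioned on $D_{h+1}$, wherever they are defined. They are probability measures in a space of dimension at most $d$. Their compact closure has a barycentric spanner (Awerbuch and Kleinberg, 2008): at most $d$ members that express all others with coefficients in $[-1,1]$. The sum $\nu$ of these members is a measure on $D_{h+1}$, of mass at most $d$, that dominates all the conditional laws.

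A protected candidate has $\nu(\Gamma_g)>1/5$. Each dead end is covered by weight at most $A$ from $\mathcal G_{h+1}$, so
$$\sum_{g\in\mathcal G_{h+1}}q(g)\,\nu(\Gamma_g)\le Ad,$$
where $q(g)$ is the weight of $g$. Hence the members of $\mathcal G_{h+1}$ protected at layer $h$ weigh at most $5Ad$.

Take a candidate counted in $U$, and let $h$ be the deepest layer from which it was removed. It remains in $\mathcal G_{h+1}$. If it was protected at layer $h$ when removed, the bound just proved accounts for it. Otherwise, while unrefuted and unprotected at that layer, it backed a transition into $D_{h+1}\cap\Gamma_g$.

At each step, the conditional probability of this last event is at most a quarter of the conditional probability that $g$ is first refuted at that step. Summing over steps and over weighted candidates proves (3).

An update increases the total weight by at most $U+AJ-R/2$. The total starts at 1 and stays nonnegative, and there are at most $2n$ phases. With $\Xi=1+2nA(5dH+J)$, summing (3) over phases gives $\sum\mathbb ER\le4\Xi$ and $\sum\mathbb EU\le2\Xi$.

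Each stumble removes weight at least 1 from an electorate, so a phase has at most $H(U+R)$ stumbles. The expected total is at most $6H\Xi$, whatever the number of episodes. ∎

### A.2 Proof of Theorem 5.1

Our choice of $Q$ ensures that
$$L\le Q/2,\qquad \log_2(8d/\zeta)\le2Q,\qquad e^{-Q/3}\le\varepsilon/(4H).$$

**Resets.** A chain of repairs linked by alarms has length at most $H$. It ends with a completion, ends with a forced update, or never ends. So at most $H(n+L+1)\le2nH$ repairs are launched, and each records at most $dJ$ events.

Consider the first dead end of an episode that has a reset. Either the episode starts there, or it contains a stumble, launches a repair, or records an event. By Lemma 5.3,
$$\mathrm{Resets}(\infty)\le L+O(nAH(dH+J))+2nH(1+dJ).$$
This is at most $\mathrm{poly}(A,d,H)\log(H/\varepsilon)$.

**Surveys.** Let $\Sigma_j$ be the mean of $u_ju_j^\top$ under $\rho_h(\cdot\mid C_j)$. A survey is *accurate* if $\rho_h(Z^c)\le2\zeta$ and every piece satisfies
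$$\rho_h(Z_{j-1}^c)\ge\frac\zeta2,\qquad \rho_h(C_j)\ge\frac{\rho_h(Z_{j-1}^c)}{2d},\qquad \|k_j\Sigma_j-I\|\le\frac1{16d}.$$

The empirical measure satisfies these conditions with a factor 2 to spare, and it gives every piece mass at least $\zeta/d$. The integrands involved are bounded and belong to semialgebraic families whose description depends only on $d$. These families have finite pseudo-dimension (Goldberg and Jerrum, 1995), so their empirical means converge uniformly at a distribution-free rate.

We can therefore choose $M$, depending only on $A,d,H,\varepsilon$, so that each launched survey finishes inaccurately with probability at most $\varepsilon/(8nH^2)$.

**Lemma A.1.** After an accurate survey, the experiment almost surely ends or is abandoned. With probability at least $1-\eta$, where $\eta=10^{-4}d^{-3}H^{-2}$, it is abandoned or both of the following hold:

- (a) the flagged set has $\rho_h$-mass at least $\rho_h(Z_{j-1}^c)/(16d^2)$;
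- (b) if the feature of a safe pair is flagged, the update is useful.

*Proof.* Fix a piece, drop its index, and let $\bar{\mathbb E}$ denote the mean under $\rho_h(\cdot\mid C)$. If $\langle y,u\rangle\ge0$ almost surely, then $\|y\|^2/(2d)\le y^\top\Sigma y\le\|y\|\,\bar{\mathbb E}\langle y,u\rangle$. Hence
$$\|y\|\le2d\,\bar{\mathbb E}\langle y,u\rangle. \tag{4}$$

Define $w$ by $\langle x,\mu_h(D_{h+1})\rangle=\langle Gx,w\rangle$ for $x\in W$. An output $x\in C$ produces an event with probability $\langle u(x),w\rangle$.

The alarm that launched the repair came from a feature in $S_h$ that, almost surely, has positive probability of entering $D_{h+1}$. The subspaces $W_j$ span $S_h$, so $w\ne0$ for some piece. By (4) this piece has a positive event rate. The rate cannot fall, because $D_{h+1}$ only grows. This proves termination.

For the $t$-th event of a piece, let $z_t=w/\bar{\mathbb E}\langle w,u\rangle$, using the current $w$. Given the past and the occurrence of the event, its feature has density $\langle z_t,u\rangle$ relative to $\rho_h(\cdot\mid C)$. Thus $u(x_t)$ has conditional mean $\Sigma z_t$.

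Let $\bar z$ be the average of $z_1,\dots,z_J$. By (4), $\|\bar z\|\le2d$, so $\|k\Sigma\bar z-\bar z\|\le1/8$. The vector form of Azuma's inequality (Pinelis, 1994) then gives
$$\|\hat z-\bar z\|\le1/4,$$
except with probability $2e^{-cJ/d^2}$ for a universal $c>0$.

The variable $\langle\bar z,u\rangle$ lies in $[0,2d]$ and has mean 1. It is therefore at least $3/4$ on at least a $1/(8d)$ fraction of the piece. All these features are flagged, which gives (a).

Define $z_t'$ like $z_t$, with the same normalizer, but with only the viable states of $D_{h+1}$ in the numerator. Then $\beta_t=\bar{\mathbb E}\langle z_t',u\rangle$ is the conditional probability that event $t$ has a viable next state. For the feature $x\in C$ of a safe pair, (4) gives
$$\langle z_t,u(x)\rangle=\langle z_t',u(x)\rangle\le2d\beta_t .$$

If $x$ is flagged, then $\langle\bar z,u(x)\rangle\ge1/4$, so $\sum_t\beta_t\ge J/(8d)$. The probability that this sum is so large while no next state is viable is at most $e^{-J/(8d)}$. A viable dead end is missed, which gives (b). A union bound over the pieces finishes the proof when $C_1$ is large. ∎

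A flagged piece may be tiny compared with the whole measure. The next lemma shows that flagging it still makes progress. Its potential is the function underlying the Harder–Narasimhan filtration.

**Lemma A.2.** Let $\rho^1\ge\rho^2\ge\cdots$ be measures on $\mathbb R^d$ of mass at most 1. Call step $i$ a *cut* if some subspace $Z$ has $\rho^i(Z^c)\ge\zeta/2$ and $\rho^{i+1}(Z^c)\le(1-\gamma)\rho^i(Z^c)$. There are at most $(2d/\gamma)\log_2(8d/\zeta)$ cuts.

*Proof.* For $t\in\{2,1,\frac12,\dots\}$ define
$$\Psi_t(\rho)=\min_{\text{subspaces }Y}\{\rho(Y^c)+t\dim Y\}\in[0,dt].$$
The minimum is attained because $Y\mapsto\rho(Y)$ is upper semicontinuous on each Grassmannian. Each $\Psi_t$ is nonincreasing along the sequence.

At a cut, let $Y_t$ be minimizers for $\rho^i$. We have $Y_2=\{0\}\subseteq Z$. Also, $Y_t\subseteq Z$ implies $\zeta/2\le\rho^i(Y_t^c)\le dt$. So some $t\ge\zeta/(2d)$ has $Y_t\subseteq Z$ and $Y_{t/2}\not\subseteq Z$.

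Comparing $Y_{t/2}$ with $Y_{t/2}\cap Z$ gives $\rho^i(Z^c)\ge t/2$. Since $Z^c\subseteq Y_t^c$, the cut lowers $\Psi_t$ by at least $\gamma t/2$. This can happen at most $2d/\gamma$ times for each of at most $\log_2(8d/\zeta)$ values of $t$. ∎

**Regret.** Call an experiment *faulty* if it follows an accurate survey, is completed, and violates (a) or (b). The number $F$ of faulty experiments satisfies
$$\mathbb Ee^F\le(1+(e-1)\eta)^{2nH}\le e^{Q/20}.$$
So, with probability at least $1-\varepsilon/(2H)$, all finished surveys are accurate and $F<Q/2$. We work on this event.

Each completed, non-faulty experiment at layer $h$ is a cut of $\rho_h$ with $\gamma=1/(32d^2)$. Each layer is trimmed at most $d$ times. The number of completed repairs is thus at most
$$H(128d^3Q+d)+Q/2<n .$$
So the cap is never reached. Every repair ends, and there are almost surely finitely many stumbles. The learner therefore eventually stays in normal mode with fixed action sets.

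The credit of a safe pair is halved at most $L+F\le Q$ times. Such a pair loses trust only through a trim.

Run $\pi^*$ from a random initial state, and consider the first pair it plays that is untrusted in the end. Fix a trim. Just before that trim, a scout would have followed the same actions with probability at least $A^{-H}$. If this trim is the one that removed the pair, the scout would then have output it with probability at least $2^{-Q}$. So this trim is responsible with probability at most $A^H2^Q\cdot2\zeta$.

There are at most $dH$ trims. The final action sets thus contain a policy whose expected value is within $2dH^2A^H2^Q\zeta=\varepsilon/2$ of that of $\pi^*$.

By Lemma 3.3 with summable failure probabilities, any unending run of LSVI-UCB almost surely has sublinear regret against its own action sets. By the law of large numbers, the average regret has limit superior at most $\varepsilon/2$ on our event. It is at most $H$ elsewhere. The reverse Fatou lemma completes the proof. ∎

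### A.3 Proof of Theorem 5.2

Each new pair at least doubles $\det\Lambda_h$. If a round records $l$ new pairs in one layer, then $2^l\le(1+l/(d\lambda))^d$, so $l=O(d\log(ndH))$. We can therefore choose $J=O(dH\log(ndH))$ to bound both the list length and the number of LSVI-UCB runs in a round. For large $C$ we have $n\ge10HL/\varepsilon$.

**Resets.** An episode that visits a dead end either starts in one or contains a stumble. By Lemma 5.3, the expected number of such episodes is at most
$$N=L+O(nAH(dH+J)).$$
This has the claimed order. It also bounds the expected number of interrupted rounds.

**One round.** Condition on the start of a round, and let $E$ be the set of states missed at that time. Let $\sigma$ be the sum of $P_h(E\mid s,a)$ over the new pairs recorded in the round.

Let $x$ be the feature of a layer-$h$ pair that is not new, and let $x_i$ be the features recorded so far in that layer. By Cauchy–Schwarz,
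$$\langle x,\mu_h(E)\rangle\le\|\mu_h(E)\|_{\Lambda_h}\le\sqrt{\lambda d}+\sum_i\langle x_i,\mu_h(E)\rangle .$$

In the optimistic MDP we can follow $\pi^*$ until it reaches $E$ or plays a new pair. In the second case it collects the largest possible reward from then on. So, until the round is interrupted, the optimal optimistic value $\tilde V$ satisfies
$$V^*(s_1)-\tilde V(s_1)\le H\,\mathbf 1[s_1\in E]+H\min\{1,\sigma\}+1/n. \tag{5}$$

Let $\alpha$ be the probability that the round's list meets $E$. The expected fraction of the round's initial states in $E$ is at most $\alpha$.

Next, stop the sum defining $\sigma$ at the first recorded next state in $E$, including that term. The mean of the stopped sum equals the probability that such a state occurs. If none occurs, the stopped sum is $\sigma$. Hence $\mathbb E\min\{1,\sigma\}\le2\alpha$.

The optimistic MDP is linear in dimension $d+1$. Its per-episode regrets are nonnegative, so Lemma 3.3 also covers runs stopped early. Each run has expected regret at most $\mathcal R(T)=O(\sqrt{d^3H^4T}\log(dHT))$. Real and optimistic returns differ only in the last episode of a run.

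Choose $T=\mathrm{poly}(d,H,n)$ with $J(\mathcal R(T)+H)\le T/n$. By (5), the expected regret of the round is at most
$$2T/n+3HT\alpha+HT\,\mathbb P(\text{interrupted}). \tag{6}$$

**All rounds.** Let each block have $\ell\le K/(nT)$ rounds. In a block with no forced update, missed states stay missed. If a fraction $f$ of its rounds have lists that meet their sets $E$, its closing update is useful with probability at least $f$. A block with a forced update already contains a useful update.

By Lemma 5.3, the expected number of rounds whose list meets $E$ is thus at most $\ell L$. Summing (6) and adding the leftover episodes gives
$$\mathrm{Regret}(K)\le\frac{(2+3HL)K}{n}+HT(N+n)\le\frac{\varepsilon K}2+HT(N+n).$$
This is at most $\varepsilon K$ once $K\ge2HT(N+n)/\varepsilon$, which is polynomial in $A,d,H,1/\varepsilon$. ∎
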